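\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A short proof of the interaction screening guarantees\\ for multivariate phase distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The phases of coupled oscillators can be modeled by a pairwise exponential family whose graph records which oscillators interact directly. Perley and Coleman gave an error bound and a graph recovery guarantee for regularized interaction screening in this family, both in terms of an unspecified constant $\gamma>0$. This paper gives a short, self-contained proof of both results, with the same estimator, penalty and numerical constants. The optimality condition alone bounds the estimation error by a multiple of the total coupling at a node. This makes restricted strong convexity, localization and the general theory of regularized M-estimators unnecessary. The proof also removes one of the sample size hypotheses, and it gives an explicit $\gamma$ that depends only on the product of the maximum coupling and the maximum degree.
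\end{abstract}

\section{Introduction}

Recordings of cortical rhythms, gastric slow waves and other oscillating systems are often summarized by one phase per sensor. Two phases may be locked because their oscillators interact, or only because both follow a third. A graphical model on the torus separates these cases. Cadieu and Koepsell \cite{cadieu} fit such a model by score matching, and Klein et al.\ \cite{klein} developed the wider class of torus graphs. Perley and Coleman \cite{perley} proposed fitting it by regularized interaction screening. Their Theorem 4.1 bounds the parameter error, and their Theorem 4.2 deduces exact recovery of the graph. The penalty level prescribed by these results has since been used in practice \cite{hwang}.

The analysis in \cite{perley} follows that of Vuffray et al.\ \cite{vuffray16} for Ising models. Both invoke a theorem of Negahban et al.\ \cite{negahban}, which asks for two things:
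\begin{enumerate}
\item a bound on the gradient of the empirical loss at the true parameter;
\item strong convexity of the empirical loss on the intersection of a cone with a ball, whose radius must exceed the eventual error bound.
\end{enumerate}
The second requirement takes most of the work. Later analyses of interaction screening for discrete \cite{vuffray20} and continuous \cite{shah} variables replace the penalty by a constraint known in advance. They therefore concern a different estimator, and the bound in \cite{vuffray20} needs order $\alpha^{-4}$ samples for accuracy $\alpha$, instead of $\alpha^{-2}$.

In this work, we prove the two theorems of \cite{perley} without the second requirement. The penalty itself keeps the $\ell_1$ norm of the error bounded. The cost of replacing the empirical Hessian by its expectation is then linear in that norm, and so has the same order as the penalty term already present. Curvature is needed only for the population Hessian.

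The individual tools have earlier sources. The moment identities in Lemma \ref{lem:screen} are from \cite{vuffray16,perley}. Arguing from a difference of gradients is as in Huang and Zhang \cite{huang}. Entrywise comparison of Gram matrices is standard for the lasso \cite{vandegeer}, and paying for an entrywise matrix error with the $\ell_1$ norm of the true parameter appears in Rosenbaum and Tsybakov \cite{rosenbaum}. To make $\gamma$ explicit we use the integration by parts behind Mermin's classical Bogoliubov inequality \cite{mermin}. No result of these papers is assumed below.

In Section \ref{sec:model}, we define the model and record its screening property. In Section \ref{sec:iso}, we prove the two theorems. In Section \ref{sec:discussion}, we compare the proofs and discuss the size of $\gamma$.

\section{The Multivariate Phase Model}\label{sec:model}

\subsection{Preliminaries}

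For a vector $v=(v_j)_j$ made of blocks $v_j\in\reals^2$, let $\norm{v}_{2,1}=\sum_j\norm{v_j}_2$, so that $\norm{v}_1\le\sqrt2\,\norm{v}_{2,1}$. For a vector or a matrix, $\norm{\cdot}_\infty$ is the largest absolute value of an entry. Given i.i.d.\ samples $Y^{(1)},\dots,Y^{(n)}$ and a function $g$, we write $\E[g]$ for the mean of $g(Y^{(1)})$ and $\E_n[g]=\frac1n\sum_{k=1}^n g(Y^{(k)})$.

\subsection{A Pairwise Distribution on the Torus}

Let $(V,E)$ be a graph with $p$ nodes and maximum degree $d\ge1$. The samples are drawn from the density
\begin{equation}\label{eq:model}
f(y)=\frac1Z\exp\Big(\sum_{\{i,j\}\in E}\kappa_{ij}\cos(y_j-y_i-\mu_{ij})\Big),\qquad y\in[-\pi,\pi)^p,
\end{equation}
where $\kappa_{ji}=\kappa_{ij}$, $\mu_{ji}=-\mu_{ij}$, and $0<\alpha\le\kappa_{ij}\le\beta$ on every edge. Throughout, $b=\beta d$.

Fix a node $u$. For each $j\ne u$, define
\[
t_j=\big(\cos(y_j-y_u),\ \sin(y_j-y_u)\big),\qquad
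\theta_j^*=\kappa_{uj}\big(\cos\mu_{uj},\ \sin\mu_{uj}\big),
\]
with $\theta_j^*=0$ if $j$ is not a neighbor of $u$. Stack these blocks into $t,\theta^*\in\reals^{2(p-1)}$. Then $\theta^*$ has at most $d$ nonzero blocks and $\norm{\theta^*}_{2,1}\le b$. The exponent in \eqref{eq:model} equals $\ip{\theta^*}{t}+U$, where $U$ is the sum over the set $E'$ of edges not containing $u$.

\subsection{The Screening Property}

Let $W=\exp(-\ip{\theta^*}{t})$. Weighting by $W$ deletes the edges at $u$:
\begin{equation}\label{eq:screen}
\E[Wg]=\frac1Z\int g\,e^{U}\,dy,\qquad\text{and $U$ does not depend on $y_u$.}
\end{equation}

\begin{lemma}\label{lem:screen}
We have $e^{-b}\le W\le e^b$, $\E[Wt]=0$ and $\E[W^2]=1$.
\end{lemma}

\begin{proof}
The bounds hold because $|\ip{\theta^*}{t}|\le\norm{\theta^*}_{2,1}\le b$. In \eqref{eq:screen}, the substitution $y_u\mapsto y_u+\pi$ fixes $U$, sends $t$ to $-t$, and sends $W$ to $W^{-1}$. Hence $\E[Wt]=-\E[Wt]$ and $\E[W\cdot W]=\E[W\cdot W^{-1}]=1$.
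\end{proof}

\section{Interaction Screening without Restricted Strong Convexity}\label{sec:iso}

The interaction screening objective (ISO) at node $u$ and the estimator of \cite{perley} are
\begin{equation}\label{eq:estimator}
S_n(\theta)=\E_n\big[e^{-\ip{\theta}{t}}\big],\qquad
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\reals^{2(p-1)}}\ S_n(\theta)+\lambda\norm{\theta}_{2,1}.
\end{equation}
Here $\norm{\theta}_{2,1}$ is the $\ell_1$ norm of the couplings at $u$. For $\lambda>0$ the penalized objective is continuous and coercive, so a minimizer exists. All statements below hold for every minimizer. We write
\[
s=\lambda/4,\qquad M_n=\E_n[Wtt^\top],\qquad M=\E[Wtt^\top].
\]
At $\theta^*$, the gradient of $S_n$ is $-\E_n[Wt]$ and its Hessian is $M_n$.

\subsection{One Condition for Controlling the Error}

We first state what is needed from the sample, and then show how it controls the estimator.

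\begin{condition}\label{cond}
$\norm{\E_n[Wt]}_\infty\le2s$ and $\norm{M_n-M}_\infty\le3s$.
\end{condition}

\begin{proposition}\label{prop}
If Condition \ref{cond} holds, then $\Delta=\hat\theta-\theta^*$ satisfies
\[
\Delta^\top M\Delta\le8(1+48b)\,s\sqrt d\,\norm{\Delta}_2 .
\]
\end{proposition}

\begin{proof}
Let
\[
z=\ip{\Delta}{t},\qquad r=\norm{\Delta}_{2,1},\qquad m=\sum_{j\ne u}\min\big\{\norm{\Delta_j}_2,\norm{\theta_j^*}_2\big\}.
\]
Then $|z|\le r$. Since $\norm{\theta^*}_{2,1}\le b$ and at most $d$ terms of $m$ are nonzero,
\begin{equation}\label{eq:m}
m\le b\qquad\text{and}\qquad m\le\sqrt d\,\norm{\Delta}_2 .
\end{equation}
By the triangle inequality, $\norm{\theta^*_j}_2+\norm{\Delta_j}_2-\norm{\hat\theta_j}_2$ is at most $2\norm{\Delta_j}_2$ and at most $2\norm{\theta_j^*}_2$. Summing over $j$ gives $\norm{\theta^*}_{2,1}-\norm{\hat\theta}_{2,1}\le2m-r$.

By optimality, $-\nabla S_n(\hat\theta)=\E_n[We^{-z}t]$ is a subgradient of $4s\norm{\cdot}_{2,1}$ at $\hat\theta$. Therefore
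\[
-\E_n[Wze^{-z}]\le4s\big(\norm{\theta^*}_{2,1}-\norm{\hat\theta}_{2,1}\big)\le4s(2m-r).
\]
Condition \ref{cond} gives $\E_n[Wz]\le2s\norm{\Delta}_1\le3sr$. Adding the two bounds, we obtain
\begin{equation}\label{eq:basic}
0\le\frac{\Delta^\top M_n\Delta}{1+r}\le\E_n\big[Wz(1-e^{-z})\big]\le s(8m-r),
\end{equation}
where the middle inequality follows from $\Delta^\top M_n\Delta=\E_n[Wz^2]$ and from
\[
z(1-e^{-z})\ge|z|(1-e^{-|z|})\ge\frac{z^2}{1+|z|}.
\]
In particular, $r\le8m$. We can now pass to the population Hessian:
\begin{align}
\Delta^\top M\Delta
&\le\Delta^\top M_n\Delta+6sr^2\label{eq:a}\\
&\le s\,(8m+8mr+5r^2)\label{eq:b}\\
&\le8sm\,(1+48m),\label{eq:c}
\end{align}
where \eqref{eq:a} follows from Condition \ref{cond} and $\norm{\Delta}_1^2\le2r^2$; \eqref{eq:b} follows from \eqref{eq:basic}; and \eqref{eq:c} follows from $r\le8m$. To finish, apply the first bound of \eqref{eq:m} inside the parentheses and the second bound outside.
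\end{proof}

\subsection{Controlling the Gradient and Hessian of the ISO}

Both halves of Condition \ref{cond} concern averages of $W$ times a function bounded by one, so a single tail bound covers them.

\begin{lemma}\label{lem:tail}
Let $\epsilon\in(0,1)$, $L=\ln(8p/\epsilon)$ and $s=\sqrt{L/n}$. If $n\ge e^{2b}L$, then Condition \ref{cond} holds with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Let $|g|\le1$. Then $|sWg|\le se^b\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$ and $\E[W^2]=1$, we have $\E[e^{sWg}]\le\exp(s\E[Wg]+s^2)$. Markov's inequality for $\exp(\pm ns\E_n[Wg])$ then gives, for $a>0$,
\[
\mathbb{P}\Big(\big|\E_n[Wg]-\E[Wg]\big|>(1+a)s\Big)\le2e^{-ans^2}=2\Big(\frac{\epsilon}{8p}\Big)^a .
\]
Take $a=1$ for the entries of $t$, recalling that $\E[Wt]=0$, and $a=2$ for the entries of $tt^\top$. The failure probabilities sum to at most $2p\cdot2\epsilon/(8p)+4p^2\cdot2\epsilon^2/(8p)^2<\epsilon$.
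\end{proof}

\subsection{Curvature of the Population Objective}

The matrix $M$ is positive definite, because the weight $e^U/Z$ in \eqref{eq:screen} is bounded below and the entries of $t$ are nonzero and orthogonal under Lebesgue measure. This already suffices for the theorems with an unspecified $\gamma>0$. The next lemma is needed only to make $\gamma$ explicit and independent of $p$.

\begin{lemma}\label{lem:curv}
For every $\Delta\in\reals^{2(p-1)}$,
\[
\Delta^\top M\Delta\ge\frac{e^{-b}}{2(1+2b)}\norm{\Delta}_2^2 .
\]
\end{lemma}

\begin{proof}
All indices run over $V\setminus\{u\}$, and $\partial_j=\partial/\partial y_j$. Let $z_j=\ip{\Delta_j}{t_j}$, $z=\sum_jz_j$ and $v_j=\partial_jz_j$. For some angle $\psi_j$,
\[
z_j=\norm{\Delta_j}_2\cos(y_j-y_u-\psi_j),\qquad v_j=-\norm{\Delta_j}_2\sin(y_j-y_u-\psi_j).
\]
Thus $\partial_jv_j=-z_j$, and the averages of $v_j^2$ and $v_jz_j$ over $y_u$ are $\norm{\Delta_j}_2^2/2$ and $0$. By \eqref{eq:screen},
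\begin{equation}\label{eq:avg}
A:=\sum_j\E[Wv_j^2]=\tfrac12\E[W]\,\norm{\Delta}_2^2,\qquad\E[Wv_jz_j\,\partial_jU]=0 .
\end{equation}
Set $h=z-\sum_kv_k\,\partial_kU$, so that $he^U=-\sum_j\partial_j(v_je^U)$. Integrating by parts in \eqref{eq:screen} gives, for every smooth periodic $g$,
\[
\E[Whg]=\sum_j\E[Wv_j\,\partial_jg].
\]
Taking $g=z$ gives $\E[Whz]=A$. Taking $g=h$, for which $\partial_jh=v_j+z_j\partial_jU-\sum_kv_k\partial_j\partial_kU$, gives
\begin{align}
\E[Wh^2]
&=A-\sum_{j,k}\E[Wv_jv_k\,\partial_j\partial_kU]\label{eq:d}\\
&=A+\sum_{\{i,j\}\in E'}\kappa_{ij}\,\E\big[W\cos(y_j-y_i-\mu_{ij})\,(v_i-v_j)^2\big]\label{eq:e}\\
&\le(1+2b)A,\label{eq:f}
\end{align}
where \eqref{eq:d} follows from \eqref{eq:avg}; \eqref{eq:e} follows by differentiating $U$ edge by edge; and \eqref{eq:f} follows from $(v_i-v_j)^2\le2v_i^2+2v_j^2$, since the couplings at each node sum to at most $b$. By the Cauchy--Schwarz inequality, $A^2\le(1+2b)A\,\E[Wz^2]$. Hence $\Delta^\top M\Delta=\E[Wz^2]\ge A/(1+2b)$, and $\E[W]\ge e^{-b}$ completes the proof.
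\end{proof}

\subsection{Main Results}

Define
\begin{equation}\label{eq:gamma}
\gamma=\frac{3e^{-\beta d}}{4(1+2\beta d)(1+48\beta d)} .
\end{equation}

\begin{theorem}\label{thm:error}
Fix a node $u$ and $\epsilon_1\in(0,1)$, and take $\lambda=4\sqrt{\ln(8p/\epsilon_1)/n}$. If $n\ge e^{2\beta d}\ln(8p/\epsilon_1)$, then with probability at least $1-\epsilon_1$,
\[
\norm{\hat\theta-\theta^*}_2\le\frac{12}{\gamma}\sqrt{\frac{d\ln(8p/\epsilon_1)}{n}} .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tail}, Condition \ref{cond} holds with probability at least $1-\epsilon_1$. On that event, Proposition \ref{prop} and Lemma \ref{lem:curv} give $\norm{\Delta}_2\le16(1+2b)(1+48b)e^b\,s\sqrt d=12s\sqrt d/\gamma$.
\end{proof}

\begin{theorem}\label{thm:graph}
Let $\epsilon_2\in(0,1)$ and $\lambda=4\sqrt{\ln(8p^2/\epsilon_2)/n}$. Solve \eqref{eq:estimator} at every node $u$, and call $j$ a neighbor of $u$ when $\norm{\hat\theta_j}_2\ge\alpha/2$. If
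\[
n\ge\max\Big\{e^{2\beta d},\ 2d\Big(\frac{24}{\alpha\gamma}\Big)^2\Big\}\ln\frac{8p^2}{\epsilon_2},
\]
then this rule returns exactly the edge set $E$ with probability at least $1-\epsilon_2$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:error} at each node with $\epsilon_1=\epsilon_2/p$. With probability at least $1-\epsilon_2$, all $p$ errors are at most $\alpha/(2\sqrt2)<\alpha/2$. Since $\norm{\theta_j^*}_2$ is at least $\alpha$ for a neighbor and is zero otherwise, every pair is classified correctly.
\end{proof}

These are Theorems 4.1 and 4.2 of \cite{perley}. The statements there also assume $n\ge8\gamma^{-2}\ln(8p^4/\epsilon_1)$ and $n\ge8\gamma^{-2}\ln(8p^5/\epsilon_2)$, respectively, which we have not needed. With \eqref{eq:gamma}, the graph is recovered from $O\big(d(1+\beta d)^4e^{2\beta d}\alpha^{-2}\ln(p/\epsilon_2)\big)$ samples.

\section{Discussion}\label{sec:discussion}

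The argument in \cite{perley} uses nine lemmas together with the theorem of \cite{negahban}. The one above uses a symmetry, a tail bound and the optimality condition, plus an integration by parts for the explicit constant. The main saving comes from the two bounds in \eqref{eq:m}. The first controls both the nonlinearity of the loss and the sampling error in the Hessian, and the second gives the rate. No radius has to be chosen, and $M_n$ never has to be positive definite on a cone. We also need neither the minimality of the exponential family used in \cite{perley} nor the independent sets and colorings that give dimension-free curvature in \cite{vuffray16,vuffray20,shah}.

This route also bypasses a gap. The proof of restricted strong convexity in \cite{perley} bounds a quadratic form with entries of size $\delta$ by $\delta\norm{\Delta}_2^2$, whereas entrywise control gives only $\delta\norm{\Delta}_1^2$. Repairing that step on the cone, as in \cite{vuffray16}, multiplies its sample requirement by a factor of order $d^2$. Theorem \ref{thm:error} shows that the requirement can be dropped.

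Finally, the symbol $\gamma$ in \cite{perley} denotes both a strong convexity constant and the least eigenvalue of $\E[tt^\top]$. The constant in the error bound cannot be that eigenvalue, and the exponential factor in \eqref{eq:gamma} cannot be removed. To see this, take two nodes joined by one edge with coupling $\beta$ and offset $0$. Then $\E[W]=1/I_0(\beta)$, where $I_0(\beta)\sim e^\beta/\sqrt{2\pi\beta}$ is the modified Bessel function. Fix $\epsilon_1=1/4$ and let $n\to\infty$. Under Condition \ref{cond} the error tends to zero, so $\hat\theta\ne0$ for large $n$. Optimality then gives $\norm{\nabla S_n(\hat\theta)}_2=4s$, while $\norm{\nabla S_n(\theta^*)}_2\le3s$. Hence
\[
s\le\norm{\nabla S_n(\hat\theta)-\nabla S_n(\theta^*)}_2\le\E_n[W]\big(e^{\norm{\Delta}_2}-1\big).
\]
By the law of large numbers, $\norm{\Delta}_2\ge sI_0(\beta)/2$ with probability at least $1/2$ for large $n$. Any constant for which the error bound holds must therefore satisfy $\gamma\le24/I_0(\beta)$. In contrast, the least eigenvalue of $\E[tt^\top]$ for large $\beta$ is $\E[\sin^2(y_2-y_1)]\sim1/\beta$. In this example \eqref{eq:gamma} is optimal up to a factor polynomial in $\beta$. We have not tried to optimize that factor.

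\end{document}
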